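\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sym}{\mathrm{S}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\x}{\otimes}
\newcommand{\ct}{^{\dagger}}
\newcommand{\sw}{\mathsf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
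\DeclareMathOperator{\Irr}{Irr}

\title[Unitary-equivariant programs in output-polynomial time]{Reducing unitary-equivariant semidefinite programs in output-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many optimization problems in quantum information are semidefinite programs whose variable commutes with $U^{\x p}\x\bar U^{\x q}$ for all $U\in\U(d)$. Grinko and Ozols showed that one further symmetry turns such a program into a linear program with few variables. If $n$ is the number of these variables, their conversion spends $n\,(p+q)!$ operations on each term of the input, and it handles partial traces only for large $d$. We replace the factor $(p+q)!$ by $\sqrt n\,(p+q)^{O(1)}$ for each walled Brauer diagram in the objective or in a trace constraint. For inputs given by diagrams, the whole conversion is exact and takes time polynomial in $n$ and the input length, uniformly in $d$ and with arbitrary partial traces. The result covers all three symmetries of Grinko and Ozols. It also covers invariance under any Young subgroup, where the output is a fully block-diagonalized semidefinite program. For general inputs, which may also contain elementary matrices, our dependence on $p+q$ is optimal for all three symmetries up to a constant in the exponent, assuming the Exponential Time Hypothesis.
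\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Symmetry can shrink an optimization problem by many orders of magnitude. To benefit from this, one has to write down the smaller problem, and that can be far more expensive than solving it. This paper is about closing that gap for unitary symmetry.

\subsection{Optimization under local unitary equivariance}

Let $d\geq2$ and $p,q\geq0$, and put $\ell:=p+q\geq 1$ and $N:=\ell!$. A channel from $p$ to $q$ qudits is unitary-equivariant exactly when its Choi matrix commutes with all $U^{\x p}\x\bar U^{\x q}$. Tasks such as cloning and quantum majority vote \cite{BLMMO} therefore lead to semidefinite programs (SDPs) of the form
\begin{equation}\label{eq:SDP}
\begin{aligned}
\max_X\quad&\Tr(CX)\\
\text{s.t.}\quad&\Tr(A_kX)\leq b_k,&&\forall k\in[m_1],\\
&\Tr_{S_k}(X)=D_k,&&\forall k\in[m_2],\\
&[X,U^{\x p}\x\bar U^{\x q}]=0,&&\forall U\in\U(d),\\
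&X\succeq0.
\end{aligned}
\end{equation}
Here $S_k\subseteq[\ell]$. The Hermitian matrices $C,A_k,D_k$ are given as linear combinations of walled Brauer diagrams, and $C,A_k$ may also contain elementary matrices $\ket x\bra y$. The commutation constraint places $X$ in the algebra $\A^d_{p,q}$ spanned by the diagrams. An early reduction of such a program to a linear program (LP) is due to Rains \cite{Rains}.

\subsection{Earlier work}

The main theorem of Grinko and Ozols \cite[Section~6.3]{GO} assumes that $X$ also has walled Brauer algebra symmetry, Gelfand--Tsetlin symmetry, or $\Sym_p\times\Sym_q$ symmetry. It converts \eqref{eq:SDP} to an LP with $n$ variables and $m_1+m_2N+n$ constraints. After a pre-computation, each input term costs $nN$ operations. Partial trace constraints require $d\geq\ell-\min_k|S_k|$. The $\Sym_p\times\Sym_q$ symmetry is shown there to give an LP when $d=2$ or $\min(p,q)\leq2$, and the parametrization of $X$ is constructed when $\min(p,q)=1$.

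Grinko, Burchardt and Ozols \cite[Theorem~5.2]{GBO} treat SDPs with no additional symmetry, in every dimension. Their reduction has $\dim\A^d_{p,q}$ variables and takes time polynomial in this number. They leave open how to combine it efficiently with further symmetries.

Permutation symmetry alone can be exploited in time polynomial in $\ell$ when $d$ is fixed \cite{Gij,FST,BP}. These methods use the commutant of the permutation group. For $\Sym_p\times\Sym_q$ it has dimension $\binom{p+d^2-1}{p}\binom{q+d^2-1}{q}$. Bergh and Parentin \cite{BP} also pose the combination with other group symmetries as an open problem. When $d\geq\ell$, both this commutant and $\A^d_{p,q}$ have dimension at least $N$. Their intersection has dimension at most $4^\ell$, and only $2^{O(\sqrt\ell)}$ if $\min(p,q)\leq2$.

The structure of this intersection is known. Man\v{c}inska and Theil \cite{MT} use it to classify the channels that have both symmetries. Matrix units of $\A^d_{p,p}$ adapted to $\Sym_p\times\Sym_p$ are constructed in \cite{SMMHG,HSM}. For untransposed permutations, Padellaro, Ramgoolam and Suzuki \cite{PRS} find the blocks by an integer eigenvalue method in the basis of all orbits of permutations. Our concern is to express the data of \eqref{eq:SDP} in such blocks at a cost governed by the blocks that actually survive.

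\subsection{Summary of our main result}

We allow the three symmetries above and, more generally, invariance under any Young subgroup of $\Sym_p\times\Sym_q$. Let $n$ be the dimension of the algebra of matrices that are unitary-equivariant and have the chosen symmetry.

\begin{theorem*}[Informal]
For every $d\geq2$ and arbitrary sets $S_k$, the SDP \eqref{eq:SDP} can be converted exactly to a block-diagonal SDP with $n$ variables. If the algebra is commutative, this is an LP with at most $m_1+2n+1$ constraints. For inputs given by diagrams, the conversion, including all pre-computation, takes time polynomial in $n$ and the input length. Each diagram in $C$ or $A_k$ costs at most $n^{3/2}\ell^{O(1)}$ arithmetic operations.
\end{theorem*}

The formal statement is Theorem~\ref{thm:main}. The costs per diagram are as follows, to be compared with $nN$ in \cite{GO}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
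\begin{tabular}{l|c|c}
Symmetry&Bound on $n$&Operations per diagram\\\hline
Walled Brauer algebra&$2^{O(\sqrt\ell)}$&$n\,\ell^{O(1)}$\\
$\Sym_p\times\Sym_q$, with $d=2$ or $\min(p,q)\leq2$&$2^{O(\sqrt\ell)}$&$n\,\ell^{O(1)}$\\
$\Sym_p\times\Sym_q$, in general&$4^\ell$&$n^{3/2}\ell^{O(1)}$\\
Gelfand--Tsetlin&$N^{1/2+o(1)}$&$n^{3/2}\ell^{O(1)}$
\end{tabular}
\end{center}

The first row rests on a classical character formula, and the main work is in the other three. In the last row $\dim\A^d_{p,q}\leq n^2$, so a bound polynomial in $n$ is already available from \cite{GBO}. What is new there is the exponent. For $d\geq\ell$ we need $N^{3/4+o(1)}$ operations, against $N^{3/2+o(1)}$ in \cite{GO} and at least $N$ for writing out the blocks of a diagram in full.

If arbitrary elementary matrices are allowed, our running time depends on $\ell$ as $2^{O(\ell)}$ in the first three rows and as $N^{O(1)}$ in the last. Theorem~\ref{thm:lower} shows that, under the Exponential Time Hypothesis, these cannot be improved in general to $2^{o(\ell)}$ and $N^{o(1)}$. In particular, some restriction on elementary matrices is then necessary for a bound polynomial in $n$.

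\subsection{Intuition}

The factorial in \cite{GO} comes from expanding idempotents in the basis of all diagrams. We never form such an expansion. For a Young subgroup, the blocks of $X$ act on multiplicity spaces of tensor products of irreducible representations. We build these spaces one box at a time, together with all the maps that remove a box. Each step needs only the two preceding levels. A diagram can then be read one system at a time along its cycles, keeping a single auxiliary qudit.

For Gelfand--Tsetlin symmetry the systems must be read in their given order, so many cycles can be open at once. However, few are open near the start and few systems remain near the end. Balancing these two bounds gives the exponent $3/2$.

\subsection{Open problems}

\begin{enumerate}
\item Can the exponent $3/2$ be lowered to $1$?
\item What is the best exponent for partial trace constraints? We prove only a polynomial bound, and for Gelfand--Tsetlin symmetry we claim no speedup on these constraints.
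\item Which other permutation groups admit a conversion polynomial in $n$?
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:prelim} defines the symmetries, and Section~\ref{sec:frames} sets up exact computation with equivariant maps. Sections~\ref{sec:Young} and~\ref{sec:other} contain the algorithms. Section~\ref{sec:main} proves the main result and the lower bounds, and Section~\ref{sec:app} gives applications. Bit lengths are bounded in Appendix~\ref{apx:bits}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mixed Schur--Weyl duality}

Let $V^+=V=\C^d$, and let $V^-$ be the same space with the action $\bar U$. For a word $u$ in the signs $\pm$, write $V^u$ for the corresponding tensor product, and let $V^{p,q}:=(V^+)^{\x p}\x(V^-)^{\x q}$. A \emph{crossing} $\sw$ exchanges two adjacent factors. A \emph{cup} is the invariant vector $\ket\omega:=\sum_i\ket{ii}$ in $V^\pm\x V^\mp$, and a \emph{cap} is $\bra\omega$.

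A \emph{diagram} is a permutation of the $\ell$ systems, transposed on the last $q$ of them. We identify diagrams with their matrices. They span $\A^d_{p,q}=\End_{\U(d)}(V^{p,q})$ \cite{Koike,BCHLLS}.

A \emph{staircase} is a weakly decreasing vector $\lambda\in\mathbb Z^d$. It labels the irreducible representation $U^\lambda$ of $\U(d)$, of dimension $m_\lambda$. By the Pieri rule, $U^\kappa\x V^\pm$ is the direct sum of the $U^{\kappa\pm e_j}$ for which $\kappa\pm e_j$ is a staircase. We call $\kappa\to\kappa\pm e_j$ a \emph{step} of sign $\pm$, and a sequence of steps a \emph{walk}. The step $\kappa\to\kappa+e_j$ has \emph{content} $\kappa_j+1-j$.

The set $\Irr_{p,q}$ of staircases occurring in $V^{p,q}$ consists of those whose entries sum to $p-q$ and whose positive entries sum to at most $p$. It has $2^{O(\sqrt\ell)}$ elements. All staircases below satisfy $\sum_i|\lambda_i|=O(\ell)$, and we store only their nonzero entries. Each is the start of $O(\ell)$ steps.

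\subsection{Types of symmetries}

Let $\eps_j(\kappa)$ be the projector onto the $\kappa$-isotypic component of the first $j$ systems. For a walk $T=(0,\lambda_1,\dots,\lambda_\ell)$ with sign word $+^p-^q$, put $\eps_T:=\prod_j\eps_j(\lambda_j)$.

\begin{definition}\label{def:sym}
An \emph{additional symmetry} is a requirement $X\in\cS$, where $\cS\subseteq\A^d_{p,q}$ is one of the following algebras. We write $n:=\dim\cS$.
\begin{itemize}
\item \emph{Walled Brauer algebra symmetry:} $\cS$ is the center, spanned by the $\eps_\ell(\lambda)$.
\item \emph{Gelfand--Tsetlin symmetry:} $\cS$ is spanned by the $\eps_T$.
\item \emph{Young symmetry:} the systems are given colors $1,\dots,r$, and the $a_i\geq1$ systems of color $i$ all have the same sign $\epsilon_i$. Then $\cS=\I_\ba$ consists of the elements that commute with $G_\ba:=\Sym_{a_1}\times\dots\times\Sym_{a_r}$.
\end{itemize}
\end{definition}

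Coloring by sign gives $\Sym_p\times\Sym_q$ symmetry. Giving every system its own color gives all of $\A^d_{p,q}$. For Gelfand--Tsetlin symmetry, $n$ is the sum of the block sizes of $\A^d_{p,q}$, so
\begin{equation}\label{eq:GTsize}
\dim\A^d_{p,q}\leq n^2\leq|\Irr_{p,q}|\,\dim\A^d_{p,q}\leq N^{1+o(1)}.
\end{equation}

\subsection{Counting variables}

The \emph{type} of a set of systems is its vector $\bb\leq\ba$ of color counts. Define $G_\bb$ and $\I_\bb$ as above for such a set, and let $n_\bb:=\dim\I_\bb$. The next lemma lets us visit every type within the allowed time.

\begin{lemma}\label{lem:count}
Let $\bb\leq\ba$. Then $n_\bb\leq n_\ba$. There are at most $n_\bb$ multisets of at most $d$ nonzero vectors in $\mathbb Z_{\geq0}^r$ with sum $\bb$. In particular, $\prod_i(a_i+1)\leq2n_\ba$.
\end{lemma}

\begin{proof}
Take $d\times d$ matrices of variables $Z_1,\dots,Z_r$. Put $Z_i$ on each system of color $i$, transposed if $\epsilon_i=-$, and take the trace against $X$. By polarization, this identifies $\I_\bb$ with the polynomials of multidegree $\bb$ that are invariant under simultaneous conjugation. Multiplication by $\Tr Z_i$ is injective, so $n_\bb\leq n_\ba$.

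To a multiset $\beta=\{\beta_1,\dots,\beta_k\}$ with $k\leq d$, assign the invariant
\[
F_\beta:=\prod_{t=1}^k\Tr\bigl(Z_1^{\beta_{t1}}\cdots Z_r^{\beta_{tr}}\bigr).
\]
Restrict to $Z_i=\mathrm{diag}(z_{i1},\dots,z_{id})$. The monomial $\prod_{t,i}z_{it}^{\beta_{ti}}$ occurs in $F_\beta$ and in no other $F_{\beta'}$ with at most $k$ factors. Hence the $F_\beta$ are linearly independent. The last claim follows by counting the multisets $\{\bb,\ba-\bb\}$, with zero vectors omitted.
\end{proof}

For $\Sym_p\times\Sym_q$ symmetry, a diagram is determined up to conjugation by a sign word cut into cycles. Counting these, and counting the monomials in $Z_1,Z_2$, gives
\begin{equation}\label{eq:SpSqsize}
n\leq\min\{4^\ell,(\ell+1)^{2d^2}\}.
\end{equation}

\section{Computing with equivariant maps}\label{sec:frames}

For a unitary representation $W$, let $M_\lambda(W):=\Hom_{\U(d)}(U^\lambda,W)$, with the inner product given by $\phi\ct\phi'=\langle\phi,\phi'\rangle I$. A \emph{frame} of $W$ is a basis of each $M_\lambda(W)$. We store only the Gram matrices $\Gamma_\lambda$ of these bases.

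An equivariant map $F\colon W\to W'$ is stored as the matrices $F_\lambda$ of the maps $\phi\mapsto F\phi$, called its \emph{blocks}. Composition is done blockwise. The blocks of $F\ct$ are $\Gamma_\lambda^{-1}F_\lambda\ct\Gamma'_\lambda$, and an endomorphism has trace $\Tr F=\sum_\lambda m_\lambda\tr F_\lambda$.

For each step $\kappa\to\lambda$ of sign $\pm$, fix a nonzero equivariant map
\[
\iota_{\kappa\lambda}\colon U^\lambda\to U^\kappa\x V^\pm,\qquad \iota_{\kappa\lambda}\ct\iota_{\kappa\lambda}=w(\kappa,\lambda)I.
\]
A frame $\{\phi\}$ of $W$ induces the frame $\{(\phi\x I)\iota_{\kappa\lambda}\}$ of $W\x V^\pm$. Its Gram matrices are $\bigoplus_\kappa w(\kappa,\lambda)\Gamma_\kappa$, and $F\x I$ has the blocks $\bigoplus_\kappa F_\kappa$.

For a walk $T$, let $\iota_T$ be the composite of its steps and $w(T)$ the product of their weights. The walks from $0$ give the \emph{walk frame} of $V^u$. In the walk frame of $V^{p,q}$, the $\eps_T$ are the diagonal matrix units.

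To control bit lengths, let $\Delta$ be the product of the positive integers within distance $c\ell$ of $0$ or of $d$, for a large constant $c$. Call a number \emph{tame} if it equals $z/\Delta^k$ with $z\in\mathbb Z$, $|z|\leq\Delta^{2k}$ and $k=\ell^{O(1)}$. Tame numbers have $(\ell\log d)^{O(1)}$ bits. A sum of $2^{\ell^{O(1)}}$ products, each of $\ell^{O(1)}$ tame numbers, is tame.

The next lemma is Young's seminormal form, extended to $V^-$ by duality. Orthogonal forms of this kind for $\A^d_{p,q}$ appear in \cite{GBO}. We give a proof because we need rational entries and arbitrary sign words.

\begin{lemma}\label{lem:local}
The maps $\iota_{\kappa\lambda}$ can be chosen with the following properties.
\begin{enumerate}
\item The numbers $w(\kappa,\lambda)^{\pm1}$ and $m_\lambda^{\pm1}$ are tame and computable with $\ell^{O(1)}$ arithmetic operations. So are the entries of $I_{U^\kappa}\x g$ when $g$ is a crossing, a cup or a cap.
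\item Let $P=(\kappa,\kappa+e_i,\kappa+e_i+e_j)$ have contents $c_1,c_2$, and put $\rho:=c_2-c_1$. Then
\begin{equation}\label{eq:semi}
(I\x\sw)\iota_P=\rho^{-1}\iota_P+y_P\,\iota_{\tilde P}.
\end{equation}
Here $\tilde P$ is the other walk of two positive steps with the same ends, and the last term is absent if there is none. Otherwise $y_P=1$ for $i<j$, and $y_P=1-\rho^{-2}\neq0$ for $i>j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $Q$ so large that $\hat\lambda:=\lambda+(Q,\dots,Q)$ is a partition for all staircases in use. By Schur--Weyl duality we may take
\[
U^\lambda=\Hom_{\Sym_k}(S^{\hat\lambda},V^{\x k})\x{\det}^{-Q},
\]
where $k=|\hat\lambda|$ and $S^{\hat\lambda}$ is the Specht module in Young's orthogonal basis. This model serves only to fix the maps and is never computed. Restriction to $S^{\hat\kappa}\subseteq S^{\hat\lambda}$ gives isometries $U^\lambda\to U^\kappa\x V$. Young's orthogonal form \cite{OV} says that they satisfy \eqref{eq:semi} with $y_P=\sqrt{1-\rho^{-2}}$, and that $|\rho|\geq2$ when $\tilde P$ exists.

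Multiply these isometries by the square roots of
\[
w(\kappa,\kappa+e_j):=\prod_{i<j}\frac{l_i-l_j-1}{l_i-l_j}>0,\qquad l_i:=\kappa_i-i.
\]
For $i<j$, the products $w(P)$ and $w(\tilde P)$ differ only in the factor of the pair $(i,j)$, and $w(P)/w(\tilde P)=(1-\rho^{-2})^{-1}$. This proves (2).

For $\lambda=\kappa+e_j$, Weyl's dimension formula gives $m_\lambda/m_\kappa$ as the same product taken over all $i\neq j$. Both products telescope along runs of equal entries of $\kappa$. There are $O(\ell)$ runs, and their ends, as well as $j$, lie within $O(\ell)$ of $1$ or $d$. So these numbers and their inverses are tame and take $\ell^{O(1)}$ operations. The same then holds for $m_\lambda$.

For the reverse step $\lambda\to\kappa$, define
\[
\iota_{\lambda\kappa}:=w(\kappa,\lambda)^{-1}(\iota_{\kappa\lambda}\ct\x I)(I\x\ket\omega).
\]
Taking a trace gives $w(\lambda,\kappa)=m_\lambda/(m_\kappa w(\kappa,\lambda))$. The identities $\sum_\lambda w^{-1}\iota_{\kappa\lambda}\iota_{\kappa\lambda}\ct=I$ and $w^{-1}\iota_{\kappa\lambda}\ct\iota_{\kappa\lambda'}=\delta_{\lambda\lambda'}I$ become
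\[
I\x\ket\omega=\sum_\lambda\iota_{(\kappa,\lambda,\kappa)},\qquad
(I\x\bra\omega)\,\iota_{(\lambda,\kappa,\lambda')}=\delta_{\lambda\lambda'}I.
\]
These give the cup in $V^+\x V^-$ and the cap on $V^-\x V^+$. The other cup and cap are their adjoints.

Finally, the crossing $V^-\x V^\epsilon\to V^\epsilon\x V^-$ equals
\[
(\bra\omega\x I\x I)(I\x\sw\x I)(I\x I\x\ket\omega),
\]
where the middle crossing acts on $V^\epsilon\x V^+$. Use this for $\epsilon=+$ and then for $\epsilon=-$. The remaining crossing is an adjoint. This proves (1).
\end{proof}

Since $I\x g$ commutes with the maps $\phi\x I$, the lemma also gives $I_W\x g\x I$ for any framed $W$. Its blocks have $\ell^{O(1)}$ nonzero entries in each row and column. In particular, we can take the partial trace over a last factor $V^\pm$:
\begin{equation}\label{eq:last}
\Tr_{\mathrm{last}}F=(I\x\bra\omega)(F\x I)(I\x\ket\omega).
\end{equation}

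\section{Young symmetry}\label{sec:Young}

Fix a coloring. In this section and in Appendix~\ref{apx:bits}, \emph{polynomial} means polynomial in $n_\ba$, $\ell$ and $\log d$. Unless stated otherwise, $\sw$ acts on the last two factors.

\subsection{Block decomposition}

A \emph{shape} $\mu=(\mu^1,\dots,\mu^r)$ is a tuple of partitions with at most $d$ rows and $|\mu^i|\leq a_i$. Its type is $(|\mu^1|,\dots,|\mu^r|)$. Let $W_\mu:=\bigotimes_iU^{\mu^i}$, with the $i$-th factor conjugated when $\epsilon_i=-$.

Write $\nu\to\mu$ if $\mu$ is obtained from $\nu$ by adding one box, say of color $i$. Define
\[
\alpha_{\nu\mu}\colon W_\mu\to W_\nu\x V^{\epsilon_i}
\]
by applying $\iota_{\nu^i\mu^i}$, or its conjugate, to the $i$-th factor and moving the new system to the right end. The edge $\nu\to\mu$ inherits the weight $w(\nu,\mu)$ and the content $c(\nu,\mu)$ of the step $\nu^i\to\mu^i$. For fixed $\nu$ and $i$, the operators
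\[
\Pi_{\nu\mu}:=w(\nu,\mu)^{-1}\alpha_{\nu\mu}\alpha_{\nu\mu}\ct
\]
are orthogonal projectors that sum to the identity on $W_\nu\x V^{\epsilon_i}$.

Define $\alpha_R$ and $w(R)$ for a path $R$ of shapes by composition. For a path $P$ with two edges,
\begin{equation}\label{eq:swap}
\sw\,\alpha_P=x_P\alpha_P+y_P\alpha_{\tilde P}.
\end{equation}
If the two colors differ, then $(x_P,y_P)=(0,1)$. If they agree, the coefficients are those of \eqref{eq:semi}.

Take a set of systems of type $\bb$, listed in any order. Consider the paths $R$ from the empty shape whose colors follow this order. By Schur--Weyl duality for each color, the tensor product of these systems is $\bigoplus_\mu S^\mu\x W_\mu$. The $S^\mu$ are distinct irreducible representations of $G_\bb$, and $S^\mu$ has the orthogonal basis $\{\alpha_R:R\text{ ends at }\mu\}$. Let $f_\mu:=\dim S^\mu$, which is given by the hook length formula.

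By Schur's lemma, the elements $X\in\I_\bb$ correspond to arbitrary families $X_\mu\in\End_{\U(d)}(W_\mu)$ through
\begin{equation}\label{eq:blocks}
X\alpha_R=\alpha_RX_\mu\qquad(R\text{ ends at }\mu).
\end{equation}
This is an isomorphism of $*$-algebras, and $\Tr X=\sum_\mu f_\mu\Tr X_\mu$. By \eqref{eq:swap}, the $X_\mu$ do not depend on the order of the systems.

Put $h_{\mu\lambda}:=\dim M_\lambda(W_\mu)$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:total}
\sum_{\mu\text{ of type }\bb}\ \sum_\lambda h_{\mu\lambda}^2=n_\bb\leq n_\ba,\qquad
\sum_{\text{all }\mu}\ \sum_\lambda h_{\mu\lambda}^2\leq2n_\ba^2.
\end{equation}

To trace out a system of color $i$, list it last and insert $I=\sum_\mu\Pi_{\nu\mu}$. By \eqref{eq:blocks}, the result is the element $X'\in\I_{\bb-e_i}$ with
\begin{equation}\label{eq:ptr}
X'_\nu=\sum_{\mu:\ \nu\to\mu\text{ of color }i}w(\nu,\mu)^{-1}\Tr_{\mathrm{last}}\bigl(\alpha_{\nu\mu}X_\mu\alpha_{\nu\mu}\ct\bigr).
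\end{equation}

\subsection{Pre-computation}

We separate the projectors $\Pi_{\nu\mu}$ by interpolation in Jucys--Murphy elements, as in \cite{OV,DLS,GO}. The point is that this can be done inside the small spaces counted in \eqref{eq:total}.

\begin{proposition}\label{prop:pre}
Frames of all $W_\mu$, with rational Gram matrices, and rational blocks of all $\alpha_{\nu\mu}$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
For $|\nu^i|<a_i$, define an operator on $W_\nu\x V^{\epsilon_i}$ by
\[
J_{\nu,i}:=\sum_{\mu:\ \nu\to\mu\text{ of color }i}c(\nu,\mu)\,\Pi_{\nu\mu}.
\]
It is zero if $\nu^i$ is empty. Otherwise choose an edge $\tau\to\nu$ of color $i$. We claim that
\begin{equation}\label{eq:JM}
J_{\nu,i}=w(\tau,\nu)^{-1}(\alpha_{\tau\nu}\ct\x I)\bigl(\sw(J_{\tau,i}\x I)\sw+\sw\bigr)(\alpha_{\tau\nu}\x I).
\end{equation}
Let $P=(\tau,\nu,\mu)$ have color $i$ and contents $c_1,c_2$. Then $\tilde P$, if it exists, has contents $c_2,c_1$. Since $x_P=1/(c_2-c_1)$,
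\[
(J_{\tau,i}\x I)\sw\alpha_P=c_1x_P\alpha_P+c_2y_P\alpha_{\tilde P}=c_2\sw\alpha_P-\alpha_P.
\]
Multiplying by $\sw$ shows that both sides of \eqref{eq:JM} send $\alpha_{\nu\mu}$ to $c_2\alpha_{\nu\mu}$. This proves the claim.

We now induct on the number of boxes. Suppose that the frames and the maps $\alpha$ are known for shapes with at most $k$ boxes. Then \eqref{eq:JM} gives $J_{\nu,i}$ for these shapes. Let $\mu$ have $k+1$ boxes, and choose an edge $\nu\to\mu$ whose color $i$ is the largest one present in $\mu$. The boxes that can be added to $\nu^i$ have distinct contents, so
\[
\Pi_{\nu\mu}=\prod_{\mu'\neq\mu}\frac{J_{\nu,i}-c(\nu,\mu')}{c(\nu,\mu)-c(\nu,\mu')},
\]
where $\nu\to\mu'$ runs over the other edges of color $i$.

For each $\lambda$, select frame vectors $e\in M_\lambda(W_\nu\x V^{\epsilon_i})$ such that the vectors $\Pi_{\nu\mu}e$ form a basis of the image of this block. The vectors $\alpha_{\nu\mu}\ct e$ then form a frame of $W_\mu$. Its Gram matrices and the blocks of $\alpha_{\nu\mu}$ are read off from
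\[
\langle\alpha_{\nu\mu}\ct e,\alpha_{\nu\mu}\ct e'\rangle=w(\nu,\mu)\langle e,\Pi_{\nu\mu}e'\rangle,\qquad
\alpha_{\nu\mu}(\alpha_{\nu\mu}\ct e)=w(\nu,\mu)\Pi_{\nu\mu}e.
\]

It remains to express every other map $\alpha_{\tilde\nu\mu}$ in this same frame. Remove both boxes from $\mu$ to get a shape $\tau$. Put $P=(\tau,\nu,\mu)$, so that $\tilde P=(\tau,\tilde\nu,\mu)$ and $y_P\neq0$. By \eqref{eq:swap},
\[
\alpha_{\tilde\nu\mu}=\frac{1}{y_P\,w(\tau,\tilde\nu)}(\alpha_{\tau\tilde\nu}\ct\x I)(\sw\alpha_P-x_P\alpha_P),
\]
where the term $x_P\alpha_P$ is omitted if the colors differ. Everything on the right is known.

By \eqref{eq:total}, the number of matrices and their sizes are polynomial. By Lemma~\ref{lem:bits}, all stored matrices have polynomial bit length. Each is obtained from earlier ones by $\ell^{O(1)}$ matrix operations, including Gaussian elimination. So the running time is polynomial.
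\end{proof}

If system $j$ has color $j$ for every $j$, then the only shape of full type has $W_\mu=V^{p,q}$. The edges chosen in building its frame are identity maps, so this frame is the walk frame.

\subsection{Diagrams}

For a diagram $\sigma$, let $\bar\sigma\in\I_\ba$ be its average under conjugation by $G_\ba$, and put
\[
[\sigma]_\mu:=\sum_{R\text{ ends at }\mu}w(R)^{-1}\alpha_R\ct\sigma\alpha_R.
\]
This is the partial trace over $S^\mu$ of the $\mu$-component of $\sigma$. Hence $[\sigma]_\mu=f_\mu\bar\sigma_\mu$, whatever the order of the systems, and
\begin{equation}\label{eq:pair}
\Tr(\sigma X)=\sum_\mu\Tr\bigl([\sigma]_\mu X_\mu\bigr)\qquad(X\in\I_\ba).
\end{equation}
Let $h$ be the largest $h_{\mu\lambda}$ over all shapes. By \eqref{eq:total}, $h\leq\sqrt{n_\ba}$.

\begin{proposition}\label{prop:diagram}
After the pre-computation, all blocks of all $[\sigma]_\mu$ can be computed with $h\,n_\ba\,\ell^{O(1)}$ arithmetic operations, and in polynomial time.
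\end{proposition}

\begin{proof}
We use the transfer matrix form of a cycle, familiar from spin chains. Add an auxiliary system $0$ of sign $+$, always placed last. Let $\Omega_j$ act on systems $j$ and $0$ as the swap if $j\leq p$, and as its partial transpose $\ket\omega\bra\omega$ if $j>p$. Then $\Tr_0(\Omega_{j_1}\cdots\Omega_{j_k})$ is a partially transposed $k$-cycle, and $\sigma$ is a tensor product of such operators.

List the systems in the order in which they appear in these products. Record their colors in a \emph{word}, with a stop symbol after each cycle. Start from $Y=I_V$ and read the word. At a color, add the next system $j$ and replace $Y$ by $Y\Omega_j$. At a stop, replace $Y$ by $\Tr_0(Y)\x I$. The final value is $\sigma\x I$.

In place of $Y$ we keep the \emph{state}
\[
Y_\mu:=\sum_{R\text{ ends at }\mu}w(R)^{-1}(\alpha_R\ct\x I)\,Y\,(\alpha_R\x I)\in\End_{\U(d)}(W_\mu\x V),
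\]
where $\mu$ ranges over the shapes of the current type. A stop replaces $Y_\mu$ by $\Tr_{\mathrm{last}}(Y_\mu)\x I$. Splitting off the last edge of $R$ shows that a letter $i$ acts by
\begin{equation}\label{eq:letter}
Y_\mu=\sum_{\nu:\ \nu\to\mu\text{ of color }i}w(\nu,\mu)^{-1}(\alpha_{\nu\mu}\ct\x I)\,\sw(Y_\nu\x I)\sw\,\Omega\,(\alpha_{\nu\mu}\x I),
\end{equation}
with $\Omega$ acting on the last two factors. The final state is $[\sigma]_\mu\x I$.

Each $\nu$ occurs in $O(\ell)$ terms. Each term, and likewise a stop, involves a bounded number of maps between spaces that embed in some $W_\nu\x V^u$ with $|u|\leq2$. Every multiplicity in $W_\nu\x V^u$ is a sum of $\ell^{O(1)}$ numbers $h_{\nu\kappa}$, and each of these is used $\ell^{O(1)}$ times. By convexity, ordinary matrix multiplication therefore processes one symbol in
\[
\ell^{O(1)}\sum_{\nu,\kappa}h_{\nu\kappa}^3\leq h\,n_\ba\,\ell^{O(1)}
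\]
operations. There are at most $2\ell$ symbols. Each acts on the state by a linear map of polynomial bit length, so all states have polynomial bit length.
\end{proof}

\subsection{Elementary matrices}

The next proof first finds a basis of averaged diagrams without listing all diagrams. The pruning step is the standard one for weighted automata and branching programs \cite{Tzeng,RS}.

\begin{proposition}\label{prop:entries}
For $x,y\in[d]^\ell$, the functional $X\mapsto\bra xX\ket y$ on $\I_\ba$ can be expressed in the blocks of the $X_\mu$ in time polynomial in $n_\ba$, $\ell$, $\log d$ and
\[
K:=\min\{2^\ell,(2n_\ba)^{d^2}\}.
\]
If $x=y$, the dependence on $K$ can be dropped.
\end{proposition}

\begin{proof}
For each type $\bb$, consider separately the word prefixes of that type that end in a color and those that end in a stop. For each of these two classes we keep a list of prefixes whose states form a basis of the span of all states in the class. Since symbols act linearly, such a list is obtained by extending the preceding lists by one symbol and discarding dependent states.

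There are at most $2n_\ba$ types, and states have $n_\ba\ell^{O(1)}$ coordinates. So this takes polynomial time. The averaged diagrams span $\I_\ba$. Hence the last list gives diagrams $\sigma_1,\dots,\sigma_{n_\ba}$ whose averages form a basis, together with their blocks. By solving a linear system, it now suffices to compute $\bra x\bar\sigma\ket y$ for each of these diagrams.

Let $E_j:=\bra{x_j}\Omega_j\ket{y_j}$. This is $\ket{y_j}\bra{x_j}$ for $j\leq p$ and $\ket{x_j}\bra{y_j}$ for $j>p$. Put the $E_j$ into $r$ urns according to color. Read the word of $\sigma$, and at each letter draw a matrix uniformly from the urn of that color, without replacement. Multiply the matrices within each cycle, take the trace, and multiply these traces. The expected value is $\bra x\bar\sigma\ket y$.

We compute this expectation by dynamic programming, discarding branches whose product is zero. We need to remember the multisets left in the urns and the product in the current cycle. The latter has $O(\ell^2)$ possible values. The former have at most $2^\ell$, and at most $\prod_i(a_i+1)^{d^2}$, so at most $K$ by Lemma~\ref{lem:count}. All probabilities have denominators dividing $|G_\ba|$.

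If $x=y$, then $E_j=\ket{x_j}\bra{x_j}$, and we identify configurations that differ by a renaming of $[d]$. Give each element of $[d]$ the vector that counts its remaining copies in each urn. A configuration is determined by the multiset of nonzero vectors, together with the vector of the element in the current cycle, if there is one. By Lemma~\ref{lem:count}, there are $O(\ell n_\ba)$ configurations at each position.
\end{proof}

\section{Walled Brauer algebra and Gelfand--Tsetlin symmetries}\label{sec:other}

\subsection{Walled Brauer algebra symmetry}

Here the Murnaghan--Nakayama rule for mixed tensors suffices, see \cite{Halverson}.

\begin{proposition}\label{prop:Brauer}
Let $n=|\Irr_{p,q}|$. For a diagram $\sigma$, the $n$ numbers $\Tr(\sigma\eps_\ell(\lambda))$ can be computed with $n\,\ell^{O(1)}$ arithmetic operations.
\end{proposition}

\begin{proof}
These numbers are $m_\lambda\tr\sigma_\lambda$. Let $\chi_\lambda$ be the character of $U^\lambda$. Since $\bar U^{\mathsf T}=U^{-1}$,
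\[
\sum_\lambda\tr(\sigma_\lambda)\chi_\lambda(U)=\Tr\bigl(\sigma\,(U^{\x p}\x\bar U^{\x q})\bigr)=\prod_c\Tr U^{p_c-q_c}.
\]
Here $c$ runs over the cycles of the underlying permutation, and $c$ contains $p_c$ systems of sign $+$ and $q_c$ of sign $-$.

We expand the product one factor at a time. Weyl's character formula gives $\Tr(U^k)\chi_\kappa=\sum_j\chi_{\kappa+ke_j}$. A term vanishes if its shifted entries $\kappa_i-i+k\delta_{ij}$ are not distinct, and is otherwise sorted with a sign. For $k\neq0$, only indices $j$ within $O(\ell)$ of $1$ or $d$ contribute. For $k=0$ we multiply by $d$.

Each partial product is supported on some $\Irr_{p',q'}$ with $p'\leq p$ and $q'\leq q$. Adding $(p-p')e_1-(q-q')e_d$ embeds this set in $\Irr_{p,q}$, so it has at most $n$ elements.
\end{proof}

Isotypic projectors do not depend on the order of the systems. By Schur's lemma, tracing out any one system therefore gives
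\begin{equation}\label{eq:ptrBrauer}
\Tr_j\eps_\ell(\lambda)=\sum_\kappa\frac{m_\lambda}{m_\kappa}\,\eps(\kappa).
\end{equation}
Here $\eps(\kappa)$ runs over the isotypic projectors of the remaining systems for which $\kappa\to\lambda$ is a step.

\subsection{Gelfand--Tsetlin symmetry}

We need a fact about walks. The same phenomenon for walks in a triangle is studied in \cite{CEM}.

\begin{lemma}\label{lem:walks}
The number $g_t(\kappa)$ of walks of length $t$ from $\kappa$ with a prescribed sign word does not depend on the word.
\end{lemma}

\begin{proof}
For a function $F$ on staircases, let $(A^\pm F)(\kappa)$ be the sum of $F(\lambda)$ over all steps $\kappa\to\lambda$ of sign $\pm$. These two operators commute, because $V^+\x V^-\cong V^-\x V^+$. Both send the constant function $1$ to the number of distinct entries of $\kappa$. So all products of $t$ of them agree on the function $1$.
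\end{proof}

Contracting along a Bratteli diagram is a standard tool for fast Fourier transforms \cite{MRW}. Here we want only the diagonal entries of one diagram, and this takes less time than writing out its blocks.

\begin{proposition}\label{prop:GT}
Let $n=g_\ell(0)$. For a diagram $\sigma$, the $n$ numbers $\Tr(\sigma\eps_T)$ can be computed with $n^{3/2}\ell^{O(1)}$ arithmetic operations.
\end{proposition}

\begin{proof}
For $T=(\lambda_0,\dots,\lambda_\ell)$, define operators $Y_j$ on the first $j$ systems by
\[
Y_\ell:=\eps_\ell(\lambda_\ell)\sigma,\qquad Y_{j-1}:=\eps_{j-1}(\lambda_{j-1})\Tr_jY_j.
\]
Then $Y_0=\Tr(\sigma\eps_T)$, and $Y_j$ depends only on the suffix $(\lambda_j,\dots,\lambda_\ell)$. We process each suffix once.

\emph{Representation of $Y_j$.} The diagram pairs its $\ell$ input nodes and $\ell$ output nodes into strands. Each strand is a through strand, a cup or a cap. At level $j$, call a strand \emph{intact} if both its nodes have index at most $j$. Call the other nodes of index at most $j$ \emph{active}. Each active node is paired with a node of larger index, so there are at most $2(\ell-j)$ of them.

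Let $E$ be the tensor product carried by the intact through strands. Let $V^u$ and $V^v$ be the products at the active inputs and outputs. We maintain the following invariant. Up to separate reorderings of its inputs and outputs, $Y_j$ is the tensor product of the intact cups and caps with a map $y\colon E\x V^u\to E\x V^v$ such that
\begin{equation}\label{eq:natural}
y(\phi\x I)=(\phi\x I)\,y_\tau\qquad\text{for all }\phi\in M_\tau(E).
\end{equation}
Here $\tau$ runs over the staircases occurring in $E$, and $y_\tau\colon U^\tau\x V^u\to U^\tau\x V^v$ is equivariant. Reordering the factors of $E$ does not change the $y_\tau$. We store only their nonzero entries, indexed by pairs of walks.

Cups are invariant vectors, so multiplication by $\eps_j(\kappa)$ simply keeps the $\kappa$-block of each $y_\tau$. At level $\ell$ there are no active nodes, and $y_\tau=\delta_{\tau,\lambda_\ell}I$.

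\emph{Passing to level $j-1$.} At most two intact strands have a node of index $j$. We first make their nodes active. For a cup or a cap, tensor each $y_\tau$ with it on the right. For a through strand, write $E=E'\x V^\epsilon$, and for $\tau'$ occurring in $E'$ define $y'_{\tau'}$ by
\[
y'_{\tau'}(\iota_{\tau'\tau}\x I)=(\iota_{\tau'\tau}\x I)\,y_\tau
\]
for all steps $\tau'\to\tau$ of sign $\epsilon$. Then \eqref{eq:natural} holds for $E'$, and each entry has been copied $O(\ell)$ times.

Both nodes of index $j$ are now active. Move them to the right ends of $u$ and $v$ by $O(\ell)$ crossings, and apply \eqref{eq:last} to each $y_\tau$. This represents $\Tr_jY_j$ in the required form. Its blocks give $Y_{j-1}$ for all choices of $\lambda_{j-1}$. Each operation used here costs $\ell^{O(1)}$ per stored entry of its argument.

\emph{Number of entries.} Put $\kappa:=\lambda_j$, and let $f_j(\kappa)$ be the multiplicity of $U^\kappa$ in the first $j$ systems. Until the trace is taken, only $\kappa$-blocks are nonzero. So there are at most $\sum_\tau A_\tau B_\tau$ entries, where $A_\tau$ and $B_\tau$ count the walks from $\tau$ to $\kappa$ with the current sign words $u$ and $v$. We bound this in two ways.

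First, tensoring with cups embeds both $E\x V^u$ and $E\x V^v$ in the first $j$ systems. Every $\tau$ in the sum occurs in $E$, so $\sum_\tau A_\tau$ and $\sum_\tau B_\tau$ are at most $f_j(\kappa)$. Thus $\sum_\tau A_\tau B_\tau\leq f_j(\kappa)^2$.

Second, reversing one walk in a pair gives a closed walk at $\kappa$. Its sign word is fixed and has $t$ signs of each kind, where $2t=|u|+|v|\leq2(\ell-j)+4$. The number of such closed walks is
\[
\dim\End_{\U(d)}(U^\kappa\x V^{\x t})\leq g_t(\kappa)^2\leq\ell^{O(1)}g_{\ell-j}(\kappa)^2.
\]
The last inequality holds because each walk here has at least one and at most $O(\ell)$ extensions by one step.

\emph{Total cost.} By Lemma~\ref{lem:walks}, exactly $g_{\ell-j}(\kappa)$ suffixes start at $\kappa$ on level $j$. In particular, $\sum_\kappa f_j(\kappa)g_{\ell-j}(\kappa)=n$. Up to a factor $\ell^{O(1)}$, level $j$ therefore costs
\[
\sum_\kappa g_{\ell-j}(\kappa)\min\{f_j(\kappa),g_{\ell-j}(\kappa)\}^2
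\leq\sum_\kappa\bigl(f_j(\kappa)g_{\ell-j}(\kappa)\bigr)^{3/2}\leq n^{3/2}.\qedhere
\]
\end{proof}

\section{Reducing unitary-equivariant SDPs}\label{sec:main}

\subsection{Input specification}

The input consists of $p$ and $q$ in unary, $d$ in binary, a symmetry from Definition~\ref{def:sym}, and the data of \eqref{eq:SDP}. The matrices are given as lists of terms with coefficients in $\mathbb Q(\mathrm i)$, and the $b_k$ are rational. Let $L$ be the total number of bits.

A program is \emph{equivalent} to the input if there is a real-linear bijection from its variables to the Hermitian elements of $\cS$ that preserves feasibility and objective values. Running times count bit operations unless arithmetic operations are specified.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $d\geq2$. Any SDP \eqref{eq:SDP} with a symmetry from Definition~\ref{def:sym} can be converted deterministically to an equivalent program with rational data. This program has $n=\dim\cS$ real variables, $m_1$ linear inequalities, at most $n+1$ linear equations, and one semidefinite constraint for each simple block of $\cS$, of the size of that block. If $\cS$ is commutative, it is an LP with at most $m_1+2n+1$ constraints.
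\begin{enumerate}
\item If all input terms are diagrams, the conversion takes time $(nL)^{O(1)}$. The same bound holds with elementary matrices in each of these cases:
\begin{itemize}
\item the symmetry is Gelfand--Tsetlin;
\item the symmetry is Young and all elementary matrices are diagonal;
\item $d$ is fixed, in which case the exponent may depend on $d$.
\end{itemize}
\item For every input, the conversion takes time $(2^\ell nL)^{O(1)}$.
\item After a pre-computation that depends only on $p,q,d$ and the symmetry and takes time $(n\ell\log d)^{O(1)}$, each diagram in $C$ or $A_k$ is converted with $n^{3/2}\ell^{O(1)}$ arithmetic operations. This improves to $n\,\ell^{O(1)}$ for walled Brauer algebra symmetry, and for $\Sym_p\times\Sym_q$ symmetry with $d=2$ or $\min(p,q)\leq2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Variables.} We write $X=\sum_{i=1}^nv_iB_i$ with real $v_i$ and Hermitian $B_i$. For walled Brauer algebra and Gelfand--Tsetlin symmetry, the $B_i$ are the orthogonal projectors that span $\cS$. Then $X\succeq0$ means $v\geq0$.

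For Young symmetry, let $X_{\mu\lambda}$ be the blocks of $X_\mu$, and let $\Gamma_{\mu\lambda}$ be the Gram matrices from Proposition~\ref{prop:pre}. The matrix $H_{\mu\lambda}:=\Gamma_{\mu\lambda}X_{\mu\lambda}$ represents the form $\langle\phi,X_\mu\phi'\rangle$. So $X$ is Hermitian, or positive semidefinite, exactly when all $H_{\mu\lambda}$ are. The variables are the real coordinates of these Hermitian matrices. If $\cS$ is commutative, they all have size one.

\emph{Diagrams in $C$ and $A_k$.} The numbers $\Tr(\sigma B_i)$ come from Propositions~\ref{prop:Brauer} and~\ref{prop:GT}, or from Proposition~\ref{prop:diagram} and \eqref{eq:pair}. In the last case, multiplying by the matrices $\Gamma_{\mu\lambda}^{-1}$ costs a further $O(hn)$ operations, and $h\leq\sqrt n$.

For $\Sym_p\times\Sym_q$ symmetry, each $W_\mu$ is a product of at most two irreducibles. If $d=2$, it is multiplicity-free by the Clebsch--Gordan rule. If $\min(p,q)\leq2$, one of the partitions is a row or a column, and the Pieri rules give the same conclusion. So $h=1$ in these cases, as in \cite[Appendix~B]{GO}. This proves (3). The numbers in Propositions~\ref{prop:Brauer} and~\ref{prop:GT} are sums of products of tame numbers, so their bit lengths are polynomial too.

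\emph{Elementary matrices in $C$ and $A_k$.} For Young symmetry, apply Proposition~\ref{prop:entries}.

For Gelfand--Tsetlin symmetry, apply it with every system in its own color. The $\eps_T$ are then diagonal matrix units in the computed frame. By \eqref{eq:GTsize} and Lemma~\ref{lem:count}, we have $n_\ba\leq n^2$ and $K\leq2^\ell\leq2n^2$.

For walled Brauer algebra symmetry, apply it with the coloring by sign. The projector $\eps_\ell(\lambda)$ has identity matrices in its $\lambda$-blocks and zeros elsewhere. Here $n_\ba$ is bounded by \eqref{eq:SpSqsize}. In each case the cost is within the bounds in (1) and (2).

\emph{Partial trace constraints.} Put $\hat v:=(v_1,\dots,v_n,1)^{\mathsf T}$. Then
\[
\sum_{k=1}^{m_2}\Tr\bigl((\Tr_{S_k}X-D_k)^2\bigr)=\hat v^{\mathsf T}Q\hat v,
\]
where $Q$ is the real Gram matrix with entries
\begin{gather*}
Q_{ij}=\sum_k\Tr\bigl(\Tr_{S_k}(B_i)\Tr_{S_k}(B_j)\bigr),\\
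Q_{i,n+1}=-\sum_k\Tr\bigl((D_k\x I_{S_k})B_i\bigr),\qquad
Q_{n+1,n+1}=\sum_k\Tr(D_k^2).
\end{gather*}
Since $Q\succeq0$, the partial trace constraints together are equivalent to the $n+1$ equations $Q\hat v=0$. This uses no linear independence of diagrams, and so no assumption on $d$.

The entry $Q_{n+1,n+1}$ is found by counting loops for each pair of terms. The entries $Q_{i,n+1}$ are traces against diagrams, which we have treated. For $Q_{ij}$, trace out the systems of $S_k$ one at a time. For walled Brauer algebra symmetry use \eqref{eq:ptrBrauer}; the resulting projectors are orthogonal, and $\Tr\eps(\kappa)$ is $m_\kappa$ times a number of walks. For Young symmetry use \eqref{eq:ptr} and $\Tr X=\sum_\mu f_\mu\Tr X_\mu$. For Gelfand--Tsetlin symmetry do the same with every system in its own color.

In each case we compose at most $\ell$ linear maps of bit length $(nL)^{O(1)}$. Hence $Q$ is computed in time $(nL)^{O(1)}$, which completes the proof of (1) and (2).
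\end{proof}

\subsection{Lower bounds}

By Theorem~\ref{thm:main}, any input is converted in time $2^{O(\ell)}L^{O(1)}$ under walled Brauer algebra or $\Sym_p\times\Sym_q$ symmetry, and in time $N^{O(1)}L^{O(1)}$ under Gelfand--Tsetlin symmetry.

We use two consequences of the Exponential Time Hypothesis (ETH). First, 3-SAT on $z$ variables cannot be decided in time $2^{o(z)}$. Second, neither can the independent set problem on graphs with $z$ vertices and maximum degree three \cite{IPZ,JS}.

\begin{theorem}\label{thm:lower}
Assume ETH, and consider algorithms that convert \eqref{eq:SDP} to a rational LP with the same optimal value. The following hold even for $q=0$, $d=\ell$ and $m_2=0$.
\begin{enumerate}
\item For walled Brauer algebra or $\Sym_p\times\Sym_q$ symmetry, no such algorithm runs in time $2^{o(\ell)}L^{O(1)}$. In particular, none runs in time $(nL)^{O(1)}$.
\item For Gelfand--Tsetlin symmetry, none runs in time $N^{o(1)}L^{O(1)}$, even if all terms are diagrams.
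\end{enumerate}
\end{theorem}

\begin{proof}
A rational LP can be solved in polynomial time, so it suffices to show that the optimal value cannot be computed within these bounds.

(1) For $q=0$ the two symmetries coincide, and $n=2^{O(\sqrt\ell)}$. Let $H$ be a simple graph with $z$ vertices and maximum degree three. Subdividing an edge twice raises the independence number by exactly one \cite{Poljak}, so we may assume that $H$ has no triangles. Add half-edges until every degree is three.

Build a digraph as follows. For each edge or half-edge $e$, take an arc $u_e\to w_e$. For each full edge, also add a path of seven arcs from $u_e$ to $w_e$ through new vertices. For each vertex $v$ with incident edges $e_1,e_2,e_3$, add the arcs $w_{e_i}\to u_{e_{i+1}}$, with indices modulo three. They complete a directed $6$-cycle $C_v$. The digraph has $\ell=O(z)$ arcs, and each vertex has equal in-degree and out-degree.

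A closed trail with six arcs avoids the long paths. It therefore passes through three distinct edges or half-edges of $H$ that meet pairwise. As $H$ has no triangles, the trail is some $C_v$. Two cycles $C_v$ and $C_{v'}$ share an arc exactly when $v$ and $v'$ are adjacent. After arc-disjoint cycles are removed, the rest still splits into closed trails. Hence $H$ has an independent set of size $k$ if and only if the arcs split into closed trails of which at least $k$ have length six.

Number the vertices of the digraph by elements of $[d]$, and let $x_j$ and $y_j$ be the tail and head of arc $j$. For $\pi\in\Sym_\ell$, the entry $\bra x\pi\ket y$ is $1$ if the cycles of $\pi$ are closed trails, and $0$ otherwise. Let $F$ be the sum of all permutations with at least $k$ cycles of length six. Then $X_0:=NI+F$ is central, real symmetric and positive semidefinite. Since $x\neq y$, we have $\bra xX_0\ket y>0$ exactly when $H$ has an independent set of size $k$.

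Take $C=\frac12(\ket x\bra y+\ket y\bra x)$. For one permutation $\pi$ of each cycle type, impose
\[
\Tr\bigl((\pi+\pi^{-1})X\bigr)=2\Tr(\pi X_0)
\]
by two inequalities. A central solution has $\Tr(\pi(X-X_0))=0$ for all $\pi$, so it equals $X_0$. The right-hand sides are computed from the character table of $\Sym_\ell$, which takes time $2^{O(\sqrt\ell)}$ by Proposition~\ref{prop:Brauer}. Thus $L=2^{O(\sqrt\ell)}$, and an algorithm as in (1) would decide the independent set problem in time $2^{o(z)}$.

(2) Given a 3-CNF formula on $z$ variables, choose the least $k\geq2$ with $k^2\lfloor\log_2k!\rfloor\geq z$. Put $\ell:=\binom k2+k^3$, so that $\log N=\Theta(z)$. Walks are now standard Young tableaux. The Jucys--Murphy element $J_j=\sum_{i<j}(i\,j)$ acts on $\eps_T$ by the content $c_j(T)$ of the box $j$ \cite{OV}.

Split the last $k^3$ positions into consecutive groups of size $k$, numbered $t=1,\dots,k^2$. Put $\Lambda_t:=\{k+t-2i:i\in[k]\}$. Every choice of orderings of the sets $\Lambda_t$ occurs as the contents of these groups in some tableau. Indeed, first fill the partition $(k-1,\dots,1,0)$, and then let each group add one box to each of the $k$ rows. Before each group the row lengths are distinct, so any order is allowed.

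Assign at most $\lfloor\log_2k!\rfloor$ Boolean variables to each group, and fix a surjection from the orderings of $\Lambda_t$ onto their assignments. By interpolation on $\Lambda_t^k$, each Boolean variable is a rational polynomial of degree at most $k^2$ in the contents of its group. Let $F(c_1,\dots,c_\ell)$ be the sum of the squares of the following polynomials:
\begin{itemize}
\item for each $t$ and each $e\in[k]$, the difference between the $e$-th power sum of the contents in group $t$ and that of $\Lambda_t$;
\item for each clause, the product of the polynomials of its negated literals.
\end{itemize}
The first family vanishes exactly when each group holds an ordering of its set $\Lambda_t$. Hence $\min_TF(c(T))=0$ if and only if the formula is satisfiable.

The degree of $F$ is at most $6k^2$. So $C:=-F(J_1,\dots,J_\ell)$ can be expanded into permutations in time $\ell^{O(k^2)}=2^{o(\ell)}$. With the constraint $\Tr X=1$, the optimal value is $-\min_TF(c(T))$. An algorithm as in (2) would therefore decide the formula in time $2^{o(z)}$.
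\end{proof}

\section{Applications}\label{sec:app}

\subsection{Quantum majority vote}

For $x\in[d]^p$, let $\mathrm{maj}(x)$ be the set of its most frequent symbols. The optimal worst-case fidelity of quantum majority vote \cite{BLMMO}, \cite[Section~7.2]{GO} is the largest $F$ for which some positive semidefinite $X\in\A^d_{p,1}$ satisfies
\[
\Tr_{p+1}X=I,\qquad\sum_{y\in\mathrm{maj}(x)}\bra{x,y}X\ket{x,y}\geq F\quad\forall x\in[d]^p.
\]
The main theorem of \cite{GO} applies to this problem for $d\geq p$, at factorial cost.

\begin{corollary}
For all $p\geq1$ and $d\geq2$, this fidelity is rational and can be computed exactly in time $2^{O(\sqrt p)}(\log d)^{O(1)}$. For fixed $d$, the time is polynomial in $p$.
\end{corollary}

\begin{proof}
Averaging shows that $X$ may be taken $\Sym_p$-invariant. Since $X$ is also invariant under renaming the symbols, we need only one string $x$ for each partition of $p$ with at most $d$ parts. All elementary matrices are diagonal, and the scalar $F$ passes through the conversion unchanged. Apply Theorem~\ref{thm:main}(1) and solve the LP. Since $h=1$, we have $n=2^{O(\sqrt p)}$ by \eqref{eq:total}. For fixed $d$, use \eqref{eq:SpSqsize}.
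\end{proof}

\subsection{Restricted characters}

For $q=0$, the entries of the blocks of $[\sigma]_\mu$ are the restricted characters of $\Sym_\ell$ with respect to $G_\ba$, in a rational basis of each multiplicity space. Brehm and Cazalis \cite{BC} identify the computation of these numbers as the main bottleneck in their approach to multi-matrix models. Propositions~\ref{prop:pre} and~\ref{prop:diagram} give all $n_\ba$ restricted characters with at most $d$ rows, at a given permutation, in $n_\ba^{3/2}\ell^{O(1)}$ arithmetic operations after a polynomial pre-computation.

\appendix

\section{Bit lengths in the pre-computation}\label{apx:bits}

Proposition~\ref{prop:pre} inverts matrices on each of $\ell$ levels, so estimating the growth level by level would not give a polynomial bound. We bound the results directly.

\begin{lemma}\label{lem:bits}
In the frames constructed in Proposition~\ref{prop:pre}, the Gram matrices and the blocks of $\alpha_{\nu\mu}$, $\alpha_{\nu\mu}\ct$, $\Pi_{\nu\mu}$ and $J_{\nu,i}$ have polynomial bit length.
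\end{lemma}

\begin{proof}
By induction, every frame vector of $W_\mu$ has the form $\alpha_R\ct\iota_T$. Here $R$ is a path from the empty shape to $\mu$, and $T$ is a walk from $0$ with the same signs. For any edge $\nu\to\mu$ and any frame vector $e$ of $W_\nu\x V^{\epsilon_i}$, the vector $\alpha_{\nu\mu}\ct e$ has this form too. We claim that all inner products
\begin{equation}\label{eq:tame}
\langle\alpha_R\ct\iota_T,\alpha_{R'}\ct\iota_{T'}\rangle=\langle\iota_T,\alpha_R\alpha_{R'}\ct\iota_{T'}\rangle
\end{equation}
are tame.

Exchanging adjacent edges of different colors gives $\alpha_R=\theta\alpha_{R''}$, where $\theta$ permutes the tensor factors and $R''$ has the same color sequence as $R'$. Let $\bb$ be the type of $\mu$. Schur orthogonality for the real representation $S^\mu$ gives
\[
\alpha_{R''}\alpha_{R'}\ct=\frac{f_\mu}{|G_\bb|}\sum_{\pi\in G_\bb}\gamma(\pi)\,\pi,\qquad\text{where}\quad\alpha_{R''}\ct\pi\alpha_{R'}=\gamma(\pi)I.
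\]
Both $\pi$ and $\theta\pi$ are products of $O(\ell^2)$ crossings. Hence $\gamma(\pi)$ is tame by \eqref{eq:swap}, and $\langle\iota_T,\theta\pi\iota_{T'}\rangle$ is tame by Lemma~\ref{lem:local}. The prefactor is tame and the sum has at most $\ell!$ terms. So \eqref{eq:tame} is tame.

It follows that the Gram matrices have tame entries. So does the matrix of pairings $\langle e,\alpha_{\nu\mu}\phi\rangle$, where $e$ and $\phi$ run over the frames of $W_\nu\x V^{\epsilon_i}$ and $W_\mu$. The blocks of $\alpha_{\nu\mu}$ and $\alpha_{\nu\mu}\ct$ are obtained from this matrix, or its transpose, by multiplying with one inverse Gram matrix. All sizes are polynomial by \eqref{eq:total}, so Cramer's rule and Hadamard's inequality give polynomial bit length. The claims for $\Pi_{\nu\mu}$ and $J_{\nu,i}$ follow from their definitions.
\end{proof}

\end{document}
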